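# Reciprocity from scratch: two reinforcement learners find generous tit-for-tat

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents play a prisoner's dilemma in alternating moves and learn by linear reinforcement how to respond to each other, as in Gutjahr's stimulus–response–consequence model. Numerical evidence had suggested that they end up cooperating only if both reciprocate from the start. We prove that reciprocity can also be learned from nothing. Suppose that both agents initially ignore the other's moves, one cooperating with a probability in $(\frac12,1)$ and the other with a probability in $(0,\frac12)$, and that rewards depend on the preceding move at most additively. If the gain from mutual cooperation is large enough compared with the incentives to defect, then, with probability tending to one as the learning rate tends to zero, both agents cooperate from some round on. Their limiting strategies agree with generous tit-for-tat to leading order. The required gain depends on the initial probabilities and on the ratio of the two incentives to defect, and we do not compute it. The proof rests on a ratchet effect: the learners oscillate around a state in which one exploits the other, and every oscillation shifts that state towards cooperation.

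**Key words:** Alternating moves, averaging, direct reciprocity, generous tit-for-tat, prisoner's dilemma, reinforcement learning

## 1 Introduction

Reciprocity explains why cooperation in a repeated prisoner's dilemma can persist. It is harder to explain how it begins. Against a partner who ignores one's moves, defection is better in every round. A learner who merely repeats rewarded actions therefore seems to have no reason to become a reciprocator.

Gutjahr [9] introduced a model in which this question takes a very simple form. Two agents move in turn. Each stores a probability of cooperating after the other has cooperated, and a second one for the case that the other has defected. These probabilities are updated by the linear scheme of Cross [5]. For slow learning, Gutjahr derived four differential equations and solved them for identical agents, who reach cooperation only from a region around tit-for-tat. For different agents he computed trajectories numerically. He concluded that lasting cooperation should be expected only when both agents begin with tit-for-tat-like behavior.

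We show that this conclusion fails when cooperation is valuable enough. Call an agent *stimulus-blind* if its two probabilities are equal. Our main result, Theorem 2.1, concerns two stimulus-blind agents on opposite sides of $\frac12$, so that one cooperates more often than not and the other less often. If the gain from cooperation is sufficiently large, slow learning takes them to permanent mutual cooperation. It also selects their strategies. Both learn to answer cooperation with cooperation and to punish just often enough to deter defection. This is the generous tit-for-tat of Molander [11] and Nowak and Sigmund [13]. In the limit of large gain, the theorem covers half of all stimulus-blind pairs.

The reason is that a response is learned only when its stimulus occurs. The two agents fall into an oscillation in which cooperation alternately pays and fails to pay. The frequencies of the two stimuli oscillate as well, so gains and losses are booked to different responses. The imbalance is of second order in the amplitude and cannot be seen in a linear stability analysis. It has a fixed sign, however, and we show that it accumulates until both agents cooperate.

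Let us compare this with earlier routes to cooperation. In populations, generous tit-for-tat can emerge through selection among many reactive strategies [13]. Wolfe and Plotkin [14] reach it in populations of gradient learners with varying learning rates. For two learners, cooperation has been obtained from evolving aspiration levels [10], from anticipating the opponent's learning step [6], and, with proof, from optimistically initialized Q-learning in self-play [2]. Our two agents have the same constant learning rate, no aspiration level, no model of the opponent and no initial reciprocity. We know of no earlier proof that such learners acquire it.

The closest work on the dynamics is by Fujimoto and Kaneko. For two learners with reactive strategies in the simultaneous game, they found a two-dimensional family of exploitative states [7]. In related work they described Lotka–Volterra oscillations around an exploitative state [8]. In our setting, oscillations of this kind are what ends the exploitation. The general principle that an oscillation along two non-commuting vector fields produces a drift along their commutator is classical; see Brockett [4]. Our task is to determine this drift and to control it up to the boundary of the strategy space, where the oscillation degenerates.

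Section 2 describes the model and states the main result. Section 3 follows the deterministic dynamics through two stages. Section 4 returns to the stochastic process, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 The Model and the Main Result

### 2.1 Formal Description

Each agent has the actions 1 (cooperate) and 2 (defect). In round $n$, agent 1 chooses $i_n$, and then agent 2 chooses $j_n$. Agent 1 answers action $j$ by action $i$ with probability $x(j,i)$, and agent 2 answers $i$ by $j$ with probability $y(i,j)$. We write
$$p=x(1,1),\quad q=x(2,1),\quad r=y(1,1),\quad s=y(2,1),\qquad z=(p,q,r,s).$$
A bar denotes the complementary probability, so $\bar p=1-p$. The start is stimulus-blind if $p=q$ and $r=s$.

Let
$$M=\begin{pmatrix}R&S\\T&P\end{pmatrix},\qquad T>R>P>S.$$
An agent who responds to the stimulus $j'$ by $i$, and then receives the reply $j$, obtains the reward
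$$a(j',i,j)=d(j')+M(i,j)\ge0, \tag{1}$$
where $d(1)$ and $d(2)$ are arbitrary. This is the additive case of [9], eq. (28). As soon as the reply is known, the agent updates the row it has used. For agent 1,
$$x(j',1)\ \leftarrow\ x(j',1)+\lambda\,a(j',i,j)\,\big(\mathbf 1_{\{i=1\}}-x(j',1)\big), \tag{2}$$
and agent 2 does the same with $y$. The learning rate satisfies $0<\lambda\max a<1$. The actions of round 0 can be arbitrary, and learning begins in round 1.

We use the parameters
$$\kappa=\frac{T-R}{T-P},\qquad \mu=\frac{T-P}{R-S},\qquad \nu=\frac{P-S}{R-S}=1-\mu(1-\kappa).$$
Thus $\kappa$ is small when the gain $R-P$ is large compared with the temptation $T-R$. Against a partner with $r=1$, defection stops paying exactly when the punishment probability $\bar s$ reaches $\kappa$. Generous tit-for-tat [11, 13] always answers cooperation with cooperation and punishes with probability $\max(\kappa,\mu\kappa)$.

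**Example 2.1.** Taking $d=0$ allows every prisoner's dilemma with nonnegative payoffs. In a donation game with benefit $b$ and cost $c$, we have $\mu=1$ and $\kappa=\nu=c/b$. Examples 2.1 and 2.2 of [9] both have the form (1), with $\mu=1$ and $\kappa=\frac12$.

### 2.2 The Counterpart Process

Put
$$w_1=qr+\bar qs,\quad w_2=p\bar r+\bar p\bar s,\quad w_3=sp+\bar sq,\quad w_4=r\bar p+\bar r\bar q,$$
and let $\Delta=w_1+w_2=w_3+w_4=1-(p-q)(r-s)$. With $z$ held fixed, $w_1/\Delta$ and $w_3/\Delta$ are the stationary cooperation rates of agents 2 and 1. The expected advantage of cooperating is $(R-S)V$ for agent 1 and $(R-S)U$ for agent 2, where
$$V=r-\mu s-\nu=\mu(\bar s-\kappa)-\bar r,\qquad U=p-\mu q-\nu=\mu(\bar q-\kappa)-\bar p.$$
Averaging (2) gives the *counterpart process* of [9], in the time $t=\lambda n$:
$$\dot z=F(z)=\frac{R-S}{\Delta}\,(VZ_1+UZ_2), \tag{3}$$
$$Z_1=w_1p\bar p\,\partial_p+w_2q\bar q\,\partial_q,\qquad Z_2=w_3r\bar r\,\partial_r+w_4s\bar s\,\partial_s.$$
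On all trajectories considered below, $\Delta$ is bounded away from zero. We mostly use the time $d\tau=(R-S)\,dt/\Delta$, and a prime denotes $d/d\tau$. Then $z'=VZ_1+UZ_2$.

At a stimulus-blind point,
$$U=-\frac{p(T-R)+\bar p(P-S)}{R-S}<0, \tag{4}$$
and likewise $V<0$. So all four cooperation probabilities begin by falling. For identical agents $U=V$ cannot change sign, and they fall forever.

### 2.3 Main Result

**Theorem 2.1.** For each $\eta\in(0,\frac14)$ there are $\kappa_0>0$ and $C$ with the following property. Let the rewards satisfy (1), with
$$\eta\le\frac{P-S}{T-R}\le\frac1\eta,\qquad \kappa\le\kappa_0.$$
Let the start be stimulus-blind, with one agent's cooperation probability in $[\frac12+\eta,1-\eta]$ and the other's in $[\eta,\frac12-\eta]$.

(a) The counterpart process converges to a point with $p=r=1$ and
$$\kappa\le\bar q\le\kappa+C\kappa^{9/8},\qquad \kappa\le\bar s\le\kappa+C\kappa^{9/8}.$$

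(b) With probability tending to one as $\lambda\to0$, the learning process (2) has the following two properties. Both agents cooperate in every round from some round on. The memory converges to a point with $p=r=1$ and $|\bar q-\kappa|,\,|\bar s-\kappa|\le C\kappa^{9/8}$.

Under these assumptions $\mu=1+O(\kappa)$. Hence both learned punishment probabilities equal that of generous tit-for-tat up to a factor $1+O(\kappa^{1/8})$. Letting $\eta\to0$ and applying Fatou's lemma gives the following consequence.

**Corollary 2.2.** Fix $T-R$ and $P-S$. Draw the cooperation probabilities of two stimulus-blind agents independently and uniformly from $[0,1]$. Then
$$\liminf_{R-P\to\infty}\ \liminf_{\lambda\to0}\ \Pr(\text{both cooperate from some round on})\ \ge\ \tfrac12 .$$

**Remark.** Part (a) also holds for another standard learning rule. In the repeated donation game, agent 1 has the long-run average payoff $(bw_1-cw_3)/\Delta$. Its gradient in $(p,q)$ is $bV(w_1,w_2)/\Delta^2$. Two agents who follow the replicator dynamics of their long-run payoffs, with $\dot p=p\bar p\,\partial_p(\text{payoff})$ and so on, therefore move along the orbits of (3).

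## 3 Slow Learning: The Ratchet

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\eta$. Exchanging the agents if necessary, we take agent 1 to be initially the more cooperative one. In Subsections 3.1 and 3.2 the payoffs are as in Theorem 2.1, so $\mu=1+O(\kappa)$ and $\nu\asymp\kappa$.

### 3.1 A Single Oscillation

The two incentives satisfy
$$U'=-GV,\qquad V'=hU,\qquad G=\mu w_2q\bar q-w_1p\bar p,\qquad h=w_3r\bar r-\mu w_4s\bar s. \tag{5}$$
The set $U=V=0$ is a surface of fixed points. Where $G$ and $h$ are both positive, nearby trajectories rotate around it.

Let $\eta_1=\eta^2/20$. For a small $\varepsilon=\varepsilon(\eta)$, let $\Omega$ be the part of $(0,1)^4$ where
$$q\ge\tfrac12+\eta_1,\qquad \eta_1\le s\le\tfrac12-\eta_1,\qquad |U|\le\varepsilon\bar q,\qquad |V|\le\varepsilon.$$
Let $\Omega'\subset\Omega$ be the set where $U=0$, $V>0$, and the inequalities for $q$ and $s$ hold with $2\eta_1$ in place of $\eta_1$.

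Take $\kappa\le\varepsilon$. On $\Omega$ we have $p=q+O(\varepsilon)$, $r=s+O(\varepsilon)$ and $0<\bar p\le(1+O(\varepsilon))\bar q$. Consequently
$$G/\bar q\ge q(1-2s)-O(\varepsilon),\qquad h=s\bar s(2q-1)+O(\varepsilon).$$
Thus $G\asymp\bar q$ and $h\asymp1$. Define
$$k=G/h\asymp\bar q,\qquad \ell=\log k,\qquad D_1=-Z_1/G,\qquad D_2=Z_2/h.$$
Then $D_1U=D_2V=1$ and $D_1V=D_2U=0$. Along trajectories, $dz=D_1\,dU+D_2\,dV$. We shall also follow the functions
$$L=\log\frac p{\bar p},\qquad I=\log\frac{2q-1}{\sqrt{1+(2q-1)^2}}+\log\frac{1-2s}{\sqrt{1+(1-2s)^2}}.$$

**Proposition 3.1.** Start at a point of $\Omega'$ with $V=B$, and suppose that $\delta=B/\sqrt k$ is sufficiently small. The trajectory returns to $\{U=0,\ V>0\}$ without leaving $\Omega$. Mark values at the first return by $+$, and put $A=\pi\sqrt k\,B^2$. Then, for $f\in\{L,s,I,\ell\}$,
$$f^+-f=A\,[D_1,D_2]f+O(\delta^3), \tag{6}$$
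$$\log B^+-\log B=\tfrac18A\,(D_2D_1\ell-3D_1D_2\ell)+O(\delta^3). \tag{7}$$
The coefficients are evaluated at the starting point. (Proof: see Appendix.)

To leading order, $A$ is the area enclosed by the oscillation in the $(U,V)$-plane. The next result gives the direction of the drift.

**Proposition 3.2.** On $\Omega$,
$$[D_1,D_2]L=\frac{\mu q\bar q\,(w_3^2r\bar r+w_4^2s\bar s)}{G^2h}\asymp\frac1{\bar q},\qquad
[D_1,D_2]s=\frac{r\bar rs\bar s\,(w_1^2p\bar p+w_2^2q\bar q)}{Gh^2}\asymp1, \tag{8}$$
$$D_2D_1\ell-2D_1D_2\ell=O(1). \tag{9}$$
If moreover $|U|+|V|=O(\kappa)$, then
$$[D_1,D_2]I=O(\kappa/\bar q). \tag{10}$$
(Proof: see Appendix.)

The positivity in (8) is the ratchet: the drift raises the cooperation probabilities of both agents. By (10), $I$ is nearly conserved, which keeps the agents in the region where they oscillate. In (9), each term can be of order $1/\bar q$, but the leading parts cancel. Together with (6) and (7), this keeps $B$ proportional to $k^{1/8}$.

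### 3.2 The First Stage

**Proposition 3.3.** Under the assumptions of Theorem 2.1, the counterpart process passes through a point with
$$U=0,\qquad V\asymp\kappa^{9/8},\qquad \bar p\le\kappa^{12},\qquad \eta/2\le s\le\tfrac12.$$
(Proof: see Appendix.)

At this point agent 1 has essentially learned generous tit-for-tat, since $\bar q=\kappa+\bar p/\mu$. Agent 2 still exploits it, defecting about half of the time or more.

### 3.3 The Second Stage

Put $\zeta=\bar q-\kappa$. On the face $p=1$, the dynamics reads $z'=\bar rZ_0$, where $Z_0$ is the vector field
$$\frac{d\zeta}{d\theta}=-q\bar qV,\qquad \frac{dr}{d\theta}=\mu\zeta r(1-\bar q\bar s),\qquad \frac{ds}{d\theta}=\mu\zeta\bar qs\bar s. \tag{11}$$
On this face the ratchet is an exact identity. The function
$$K=\log\frac s{\bar s}-\kappa\log(rs)\qquad\text{satisfies}\qquad \frac{dK}{d\theta}=\mu\zeta^2. \tag{12}$$
The oscillation is therefore pushed towards $r=1$, where the factor $\bar r$ brings it to a halt. The field $Z_0$ itself extends smoothly across $r=1$. Part (b) below describes its continuation, which we need for the stochastic process.

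**Proposition 3.4.** For each $\eta>0$ there are $c_0>0$ and $C$ with the following property. Let $\kappa\le\frac12$ and $\mu\ge\eta$. Start at a point of $(0,1)^4$ with
$$\eta\le s\le1-\kappa-\eta,\qquad 0<B:=\sqrt{V^2+\zeta^2/\kappa}\le c_0\kappa,\qquad \bar p\le B^{10}.$$

(a) The counterpart process converges to a point $z^1$ with $p=r=1$.

(b) Follow $Z_0$ from $z^1$ for as long as $r\le1$. This orbit has finite length and meets $r=1$ in finitely many points $z^1,\dots,z^m$. At each of them, $0\le\zeta\le CB$ and $0<V\le CB$. We have $\zeta>0$ at $z^m$ and $\zeta=0$ at the others.

(Proof: see Appendix.)

Theorem 2.1(a) follows by applying Proposition 3.4, with $\eta/2$ in place of $\eta$, at the point given by Proposition 3.3. There $B\asymp\kappa^{9/8}$, so $B\le c_0\kappa$ and $\kappa^{12}\le B^{10}$ for small $\kappa$. At the limit point, $V=\mu(\bar s-\kappa)$.

**Example 2.1** (continued). Proposition 3.4 does not require $\kappa$ to be small, so it covers the two examples of [9]. Its hypotheses allow an open set of starting points with $U<0$ and $V<0$. Neither of these two agents would reach cooperation with a copy of itself in the counterpart process, but they reach it with each other.

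## 4 Back to the Learning Process

Let $z_n$ be the memory at the beginning of round $n$, and let $\xi_n=(i_{n-1},j_{n-1})$. The pair $(z_n,\xi_n)$ is a Markov process. The following two statements are uniform in the initial value of $\xi$. The first is a standard type of approximation result; compare [1, 3].

**Proposition 4.1.** Let $z(t)$, $0\le t\le t_0$, solve (3) in $[0,1]^4\cap\{\Delta>0\}$. Suppose that $\lambda$ and the distance of the initial memory from $z(0)$ tend to zero. Then the memory after $\lfloor t_0/\lambda\rfloor$ rounds converges in probability to $z(t_0)$. (Proof: see Appendix.)

A statement about all future rounds needs more, particularly at points $z^i$ where the orbit only touches $r=1$.

**Proposition 4.2.** Let $z^*$ be one of $z^1,\dots,z^m$, and let $\varepsilon_0>0$ be sufficiently small. Let $z^+$ be the point reached from $z^*$ by following $Z_0$ for time $\varepsilon_0$. There is a neighborhood $\mathcal N$ of $z^*$, shrinking to $z^*$ with $\varepsilon_0$, with the following property. As $\lambda$ and the distance of the initial memory from $z^*$ tend to zero, one of these alternatives holds with probability tending to one:

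(i) The memory stays in $\mathcal N$ and converges to a point with $p=r=1$, and both agents cooperate from some round on.

(ii) The memory leaves $\mathcal N$ at distance $o(1)$ from $z^+$.

(Proof: see Appendix.)

We can now prove Theorem 2.1(b). Choose the neighborhoods with diameter at most $\kappa^2$. At $z^m$, alternative (ii) is impossible, because $z^+$ has $r>1$.

For $i<m$, the point $z^+$ lies on the face $p=1$ and has $r<1$. The counterpart process from there follows the orbit of $Z_0$ and converges to $z^{i+1}$. By Proposition 4.1, a learning process that takes alternative (ii) at $z^i$ comes arbitrarily close to $z^{i+1}$, with probability tending to one.

Backward induction on $i$ and the Markov property show that a process started close to $z^1$ takes alternative (i) at some $z^i$, with probability tending to one. Finally, Theorem 2.1(a) and Proposition 4.1 bring the process from its stimulus-blind start arbitrarily close to $z^1$. The bounds on the limit come from Proposition 3.4(b). This completes the proof.

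## 5 Conclusions

Two slow reinforcement learners can acquire reciprocity without possessing any at the outset. For rewards of the form (1) and a sufficiently large gain from cooperation, it is enough that their initial propensities lie on opposite sides of one half. The more cooperative agent learns generous tit-for-tat first, and the same oscillation then carries its exploiter to that strategy.

The second stage is slow. By (17) in the Appendix, raising $s$ from $\frac12$ to $\frac34$ takes $\tau$-time at least of order $\kappa^{-13/4}$. A simulation of moderate length would therefore show what looks like permanent exploitation.

Several questions remain. We have not computed $\kappa_0$, and Theorem 2.1 makes no claim about the value $\kappa=\frac12$ used in the simulations of [9]. We have not determined the fate of different stimulus-blind agents on the same side of one half. We also have not quantified how small $\lambda$ must be for a given $\kappa$. Finally, a non-additive dependence of the reward on the stimulus generally removes the surface of fixed points, and its effect would compete with the ratchet.

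## APPENDIX

**Regular functions.** On $\Omega$, the ratio $\bar p/\bar q$ is bounded. Call a function *regular* if it is a smooth function of $(p,q,r,s,\bar p/\bar q)$ whose derivatives of each order are bounded on $\Omega$, uniformly in $\kappa$. Since
$$Z_1(\bar p/\bar q)=(\bar p/\bar q)(w_2q-w_1p),$$
both $Z_1$ and $Z_2$ preserve regularity. The functions $G/\bar q$ and $h$ and their reciprocals are regular. So $\bar qD_1$ and $D_2$ also preserve regularity.

If a regular function $f$ does not involve $\bar p/\bar q$, then $Z_1f$ is $\bar q$ times a regular function, and $D_1f$ is regular. For each $f\in\{L,q,s,I,\ell,\log\bar q\}$, both $Z_1f$ and $Z_2f$ are regular.

**Proof of Proposition 3.1.** Let $k_0$ and $\ell_0$ be the initial values of $k$ and $\ell$. Set
$$u=U/k_0,\quad v=V/\sqrt{k_0},\quad E_1=k_0D_1,\quad E_2=\sqrt{k_0}\,D_2,\quad d\vartheta=h\sqrt{k_0}\,d\tau.$$
Then
$$dz=E_1\,du+E_2\,dv,\qquad \frac{du}{d\vartheta}=-e^{\ell-\ell_0}v,\qquad \frac{dv}{d\vartheta}=u.$$
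While $\bar q\asymp k_0$, all iterated $E$-derivatives of the six functions just listed are bounded. These functions therefore change by $O(\delta)$ as long as $|u|+|v|\le3\delta$ and $\vartheta\le7$. For small $\delta$, a continuity argument shows that the trajectory stays in $\Omega$ and that
$$(u,v)=\delta(-\sin\vartheta,\cos\vartheta)+O(\delta^2),\qquad 0\le\vartheta\le7. \tag{13}$$
The return occurs at $\vartheta=2\pi+O(\delta)$.

Write $f_i=E_if$ and $f_{ij}=E_iE_jf$, evaluated at the start, and put $\hat v=v-\delta$. Integrating $df=E_1f\,du+E_2f\,dv$, and then the same identity for $E_1f$ and $E_2f$, gives
$$f-f(0)=f_1u+f_2\hat v+\tfrac12f_{11}u^2+\tfrac12f_{22}\hat v^2+f_{21}\!\int\!\hat v\,du+f_{12}\!\int\! u\,dv+O(\delta^3). \tag{14}$$
For $f=\ell$, this has the form $\ell-\ell_0=\phi(u)+\psi(v)+\chi+O(\delta^3)$, where
$$\phi=(\ell_1-\delta\ell_{21})u+\tfrac12\ell_{11}u^2,\qquad \psi=\ell_2\hat v+\tfrac12\ell_{22}\hat v^2,\qquad \chi=\ell_{21}\!\int\! v\,du+\ell_{12}\!\int\! u\,dv.$$
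Define
$$\mathcal E=\int_0^u te^{-\phi(t)}dt+\int_0^v te^{\psi(t)}dt.$$
Since $u\,du=-e^{\ell-\ell_0}v\,dv$ and $\chi=O(\delta^2)$, we have $d\mathcal E=-(\chi+O(\delta^3))\,v\,dv$. Insert (13) and integrate by parts. The change of $\mathcal E$ up to the return is
$$-\frac{\delta^4}2\int_0^{2\pi}(\ell_{12}\sin^2\vartheta-\ell_{21}\cos^2\vartheta)\sin^2\vartheta\,d\vartheta+O(\delta^5)=\frac{\pi\delta^4}8(\ell_{21}-3\ell_{12})+O(\delta^5).$$
Both endpoints have $u=0$, so this change also equals $\delta(v^+-\delta)(1+O(\delta))$. Hence
$$v^+-\delta=\tfrac\pi8\delta^3(\ell_{21}-3\ell_{12})+O(\delta^4).$$
Now (14) gives $f^+-f=\pi\delta^2(f_{12}-f_{21})+O(\delta^3)$. Since $\pi\delta^2k_0^{3/2}=A$, these two formulas are (7) and (6). □

**Proof of Proposition 3.2.** The balance equations for the stationary rates are
$$pw_1+qw_2=w_3,\quad \bar pw_1+\bar qw_2=w_4,\quad rw_3+sw_4=w_1,\quad \bar rw_3+\bar sw_4=w_2.$$
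They give
$$a_1:=w_4Z_1w_3-w_3Z_1w_4=w_1^2p\bar p+w_2^2q\bar q,$$
$$a_2:=w_2Z_2w_1-w_1Z_2w_2=w_3^2r\bar r+w_4^2s\bar s.$$
We have $D_2L=D_1s=0$. By the quotient rule,
$$[D_1,D_2]L=D_2\Big(\frac{w_1}G\Big)=\frac{\mu q\bar q\,a_2}{G^2h},\qquad
[D_1,D_2]s=D_1\Big(\frac{w_4s\bar s}h\Big)=\frac{r\bar rs\bar s\,a_1}{Gh^2}.$$
On $\Omega$, $a_1\asymp\bar q$ and $a_2\asymp1$. This proves (8).

For (9), write $\ell=\log G-\log h$. Neither $\log h$ nor $D_2\log h$ involves $\bar p/\bar q$. Thus $D_2D_1\log h$ and $D_1D_2\log h$ are regular. Direct differentiation gives
$$(D_2D_1-2D_1D_2)\log G=\frac{2Z_1D_2G-D_2Z_1G}{G^2}.$$
We compute the numerator modulo $\bar q^2$ times regular functions, a class preserved by $Z_1$ and $D_2$. We have
$$G\equiv\mu w_2\bar q-w_1\bar p,\qquad Z_1G\equiv-\mu w_2^2\bar q+w_1^2\bar p,$$
$$Z_1D_2G\equiv-\mu\bar q\,w_2D_2w_2+\bar p\,w_1D_2w_1.$$
Therefore $D_2Z_1G\equiv2Z_1D_2G$. Since $G\asymp\bar q$, (9) follows.

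For (10), note that the commutator annihilates $U=p-\mu q-\nu$. Hence
$$[D_1,D_2]q=\frac{p\bar pq\bar q\,a_2}{G^2h}.$$
If $|U|+|V|=O(\kappa)$, then $p=q+O(\kappa)$ and $r=s+O(\kappa)$. With relative errors $O(\kappa/\bar q)$, we may then replace
$$p\bar p\ \text{ by }\ q\bar q,\qquad G\ \text{ by }\ q\bar q(1-2s),\qquad h\ \text{ by }\ s\bar s(2q-1),$$
$$a_1\ \text{ by }\ q\bar q(s^2+\bar s^2),\qquad a_2\ \text{ by }\ s\bar s(q^2+\bar q^2).$$
Up to errors $O(\kappa/\bar q)$, this yields
$$[D_1,D_2]q=\frac{q^2+\bar q^2}{(1-2s)^2(2q-1)},\qquad [D_1,D_2]s=\frac{s^2+\bar s^2}{(1-2s)(2q-1)^2}.$$
On the other hand,
$$dI=\frac{dq}{(2q-1)(q^2+\bar q^2)}-\frac{ds}{(1-2s)(s^2+\bar s^2)}.$$
The two leading terms of $[D_1,D_2]I$ cancel. □

**Proof of Proposition 3.3.** In this proof, $o(1)$ refers to $\kappa\to0$. Initially $k\asymp1$, and $|U|+|V|\asymp\kappa$ by (4). The rotation argument leading to (13) applies with any initial phase. So, after moving a distance $O(\kappa)$, the trajectory reaches $\Omega'$ with $V\asymp\kappa$. Index this visit by 0 and the successive returns by $n=1,2,\dots$.

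Let $C_1$ be a large constant. We show by induction, up to and including the first return with $L>12\log(1/\kappa)$, that the return points lie in $\Omega'$ and satisfy
$$C_1^{-1}\le\frac{B_n}{\kappa\,k_n^{1/8}}\le C_1. \tag{15}$$

Suppose that this holds for $n<N$, with $L_n\le12\log(1/\kappa)$. At these points $\bar q=\kappa+\bar p/\mu$, so $k_n\ge c\kappa$. By (15),
$$\delta_n/\sqrt{k_n}=B_n/k_n=O(\kappa^{1/8}).$$
Thus Proposition 3.1 applies. Since $A_n/k_n=\pi\delta_n^2\sqrt{k_n}$, equations (6) and (8) give
$$L_{n+1}-L_n\asymp A_n/k_n,\qquad \delta_n^3=O(\kappa^{1/8})\,(L_{n+1}-L_n).$$
As $L_N-L_0=O(\log(1/\kappa))$, it follows that
$$\sum_{n<N}\delta_n^3=o(1),\qquad \kappa\sum_{n<N}A_n/k_n=o(1).$$
We draw three conclusions.

First, sum (6) for $f=s$. By (8) and $s_N\le1$, we obtain $s_N\ge s_0-o(1)\ge\eta/2$ and $\sum A_n\le C$. For small $\kappa$, this $C$ does not depend on $C_1$.

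Second, (6) and (10) give $I_N=I_0+o(1)\ge\log(\eta^2/3)$. Both summands of $I$ are negative, so $2q-1$ and $1-2s$ are at least $e^{I_N}$. Hence the $N$th point satisfies the conditions on $q$ and $s$ in the definition of $\Omega'$.

Third, (6), (7) and (9) show that $8\log B-\ell$ changes by $O(A_n)+O(\delta_n^3)$ in the $n$th oscillation. Its total change is therefore bounded independently of $C_1$. This proves (15) for $n=N$ if $C_1$ was chosen large enough. In particular $B_N\le\varepsilon$, and the induction is complete.

Each oscillation raises $L$ by at least a constant times $\kappa^2$. So $L$ exceeds $12\log(1/\kappa)$ after finitely many returns. At that point $\bar p\le\kappa^{12}$ and $k\asymp\kappa$, and (15) gives $B\asymp\kappa^{9/8}$. □

**Proof of Proposition 3.4.** The exact equations, including those for $p<1$, have the form
$$d(q,r,s)=Z_0\,d\theta+O(d\Lambda),\qquad d\theta=\bar r\,d\tau,\qquad d\Lambda=\bar p\,d\tau. \tag{16}$$
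Steps 1 and 2 apply to any curve that starts at the given point, stays in $\{r\le1\}$, and satisfies the first relation in (16) for nondecreasing clocks $\theta,\Lambda$ starting at zero, with $\Lambda\le B^6$. Step 3 verifies this bound on $\Lambda$. We take $c_0$ sufficiently small throughout. Note that $\eta\le\mu<2$.

*Step 1: The amplitude stays of order $B$.* Consider the region where $\eta/4\le s<1$, $|V|$ is small and $|\zeta|\le c\kappa$. Here $r=\mu s+\nu+V$ is bounded below, and we formally allow $r>1$. Put
$$\mathsf m=r-\kappa\bar s(r+\mu s),\qquad \beta=\bar s(r+\mu s)/\mathsf m.$$
Since $\kappa\le\frac12$,
$$\mathsf m=r(1-2\kappa\bar s)+\kappa\bar s(\nu+V)\ge rs-|V|,$$
so $\mathsf m\asymp1$. At fixed $V$ we have $\partial K/\partial s=\mathsf m/(rs\bar s)>0$. We may therefore use $(V,K)$ as coordinates in place of $(r,s)$, and
$$s_K=rs\bar s/\mathsf m,\qquad s_V=\kappa s\bar s/\mathsf m.$$
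In these coordinates $\mathsf m_K$, $\beta_K$ and $\beta_V$ are all $O(\bar s)$. By (11), along $Z_0$,
$$\frac{dV}{d\theta}=\mu\zeta\,\mathsf m\,(1-\zeta\beta).$$

Let $\sigma=s(0,K)$ and $\beta_0=\beta(0,K)$. Then $\sigma=s+O(\kappa\bar s|V|)$. Define
$$H=\int_0^V\frac{t\,dt}{\mathsf m(t,K)}+\mu\int_0^\zeta\frac{t(1-t\beta_0)\,dt}{(\kappa+t)(1-\kappa-t)}\ \asymp\ V^2+\zeta^2/\kappa.$$
Along $Z_0$, equations (11) and (12) give
$$\frac{dH}{d\theta}=\mu\zeta^2\big(V(\beta_0-\beta)+H_K\big)=O(\bar s\zeta^2H).$$
The gradients of $H$ and $\sigma$ in $(q,r,s)$ are bounded. Along the curve, therefore,
$$d\sigma=\alpha\,d\theta+O(d\Lambda),\qquad dH=O(H)\,\alpha\,d\theta+O(d\Lambda),\qquad \alpha\asymp\bar s\zeta^2. \tag{17}$$
Since $\sigma<1$, the integral $\int\alpha\,d\theta$ is bounded by a constant. Gronwall's inequality, applied in both directions, gives $H\asymp B^2$. Also $\sigma\ge\sigma(0)-O(B^6)$. Thus
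$$|V|\le CB,\qquad |\zeta|\le C\sqrt\kappa\,B,\qquad s\ge\eta/2,$$
and the curve never leaves the region considered.

*Step 2: The center of the oscillation stays away from $r=1$.* Let $\gamma=\mu(1-\sigma-\kappa)$ be the value of $\bar r$ at $(0,K)$. Initially $\gamma\asymp1$. Since $r_V=1+\mu s_V$,
$$\gamma-\bar r\ \text{ has the sign of }V,\qquad |V|\le|\gamma-\bar r|\le C|V|. \tag{18}$$
Let $\varphi$ be a continuous choice of the polar angle of $(\zeta/\sqrt\kappa,V)$. Then
$$d\varphi=\sqrt\kappa\;\frac{\mu\mathsf m(1-\zeta\beta)\,\zeta^2/\kappa+(q\bar q/\kappa)V^2}{\zeta^2/\kappa+V^2}\,d\theta+O(B^{-2}d\Lambda). \tag{19}$$
The coefficient of $d\theta$ is $\asymp\sqrt\kappa$.

We claim that $\gamma>c_1B$ throughout, for a small constant $c_1$. Otherwise there is an interval on which $\gamma$ falls from $2c_1B$ to $c_1B$ while staying at most $2c_1B$. On this interval, $\bar r\ge0$ and (18) imply $V\le2c_1B$. For small $c_1$ this excludes $\varphi\equiv\pi/2\pmod{2\pi}$, because there $V\asymp B$. So $\varphi$ changes by less than $2\pi$, and $\theta$ changes by $O(\kappa^{-1/2})$. By (17), $\gamma$ falls by only $O(\sqrt\kappa B^2)+O(B^6)<c_1B$. This contradiction proves the claim.

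In particular, $\bar s\ge\kappa/2$. Hence $\int\zeta^2d\theta<\infty$ by (17), which means that $\int\cos^2\varphi\,d\theta<\infty$. By (19), $\int\cos^2\varphi\,d\varphi$ stays bounded, so $\varphi$ stays bounded. Another use of (19) shows that the total $\theta$-length is finite.

*Step 3: The probability $\bar p$ decays exponentially.* We now consider the actual trajectory, for as long as $\Lambda\le B^6$. Let
$$w_*(\zeta,\sigma)=q(\mu\sigma+\nu)+\bar q\sigma\asymp1$$
be the value of $w_1$ at $V=0$ with the same $\zeta$ and $K$. Both $r$ and $s$ increase with $V$ at fixed $K$, so $V(w_1-w_*)\ge0$. Put
$$\Phi=\int_0^\zeta\frac{w_*(t,\sigma)\,dt}{(\kappa+t)(1-\kappa-t)}.$$
Both $\Phi$ and $\Phi_\sigma$ are $O(B/\sqrt\kappa)$. Using $L'=w_1V$, (16) and (17), we find
$$\Big(L+\frac\Phi\gamma\Big)'=V(w_1-w_*)+\frac{w_*V(\gamma-\bar r)}\gamma+O\Big(\frac{B\,\alpha\bar r}{\sqrt\kappa\,\gamma^2}\Big)+O\Big(\frac{\bar p}{B^2}\Big).$$
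By (18), the first two terms together are at least $cV^2$. By (17),
$$\int_0^\tau\alpha\bar r\,\gamma^{-2}\,d\tau\le C/\gamma(\tau).$$
Next,
$$\Big(\frac{\zeta V}\kappa\Big)'\ge c\,\frac{\bar r\zeta^2}\kappa-CV^2-O\Big(\frac{\bar p}\kappa\Big),$$
and $\zeta V/\kappa$ is bounded. So the integral
$$J=\int_0^\tau\big(V^2+\bar r\zeta^2/\kappa\big)\,d\tau$$
is at most $C\int_0^\tau V^2d\tau+C$. Combining these estimates gives
$$L(\tau)\ge L(0)+cJ-C-\frac{CB}{\sqrt\kappa\,\gamma(\tau)}. \tag{20}$$

If $\gamma(\tau)\ge\gamma(0)/2$, the last term is bounded. Otherwise (17) implies $J\ge c/\kappa$. By Step 2, the last term is then $O(\kappa^{-1/2})=O(\sqrt J)$. In both cases it can be absorbed in the other terms of (20).

The integrand of $J$ is at least $cB^3$. This is clear if $|V|\ge c_2B$. If $|V|<c_2B$ with $c_2$ small, then $\zeta^2/\kappa\ge cB^2$ by Step 1, and $\bar r\ge c_1B/2$ by (18) and Step 2.

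Thus $L(\tau)\ge L(0)+cB^3\tau-C$. It follows that
$$\bar p(\tau)\le CB^{10}e^{-cB^3\tau},\qquad \Lambda\le CB^7<\tfrac12B^6.$$
So $\Lambda$ never reaches $B^6$, and all the estimates hold for all time.

*Step 4: The limit.* Step 3 gives $p\to1$. Both clocks in (16) have finite limits, so $(q,r,s)$ converges. Since $\int\bar r\,d\tau<\infty$, the limit has $r=1$. This proves (a). Moreover $(\log(r/\bar r))'=w_3U$, with $w_3$ bounded below, so the limit has $\mu\zeta=U\ge0$.

Append to the trajectory the orbit of $Z_0$ from $z^1$, for as long as $r\le1$, keeping $\Lambda$ constant. Steps 1 and 2 apply to the combined curve. The appended orbit therefore has finite length and satisfies the bounds of Step 1.

At every point with $r=1$, (18) and $\gamma>0$ give $V>0$. At such a point $dr/d\theta$ has the sign of $\zeta$. If $\zeta=0$, then
$$\frac{d^2r}{d\theta^2}=-\mu q\bar qV(1-\bar q\bar s)<0.$$
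Hence the contacts with $r=1$ are isolated, and there are finitely many. The orbit can end only at a contact with $\zeta>0$, and every earlier contact has $\zeta=0$. This proves (b). □

**Proof of Proposition 4.1.** We use the Poisson-equation method of [1]; for slow learning in general, see [12]. We record an error estimate that improves near mutual cooperation, since Proposition 4.2 needs it. Put
$$\omega_n=\bar p_n+\bar r_n+\mathbf 1_{\{\xi_n\ne(1,1)\}}.$$

By (2), $z_{n+1}=z_n+\lambda g(z_n,\xi_n,\xi_{n+1})$, with $g$ polynomial in $z_n$. The transition probabilities of $\xi_n$ differ by $O(\lambda\omega_n)$ from
$$\Pi_z\big((i',j'),(i,j)\big)=x(j',i)\,y(i,j),\qquad z=z_n.$$
The difference arises because agent 2 updates just before it moves. Also, the conditional mean of $|z_{n+1}-z_n|$ is $O(\lambda\omega_n)$.

Both estimates are immediate if $\xi_n\neq(1,1)$. If $\xi_n=(1,1)$, agent 2's update is $O(\lambda\bar r_n)$, and a defection occurs with probability $O(\bar p_n+\bar r_n)$. In the absence of a defection, the whole update is $O(\lambda(\bar p_n+\bar r_n))$.

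The eigenvalues of $\Pi_z$ are $1,\,1-\Delta,\,0,\,0$. For a smooth function $f$, the function
$$\phi(z,\xi)=\sum_{\xi'}\Pi_z(\xi,\xi')\,\nabla f(z)\cdot g(z,\xi,\xi')$$
has stationary mean $Ff(z)$. On $\{\Delta>0\}$, the equation $\psi-\Pi_z\psi=\phi-Ff$ therefore has a solution that is smooth in $z$.

By Taylor's formula, the increments of $f(z_n)+\lambda\psi(z_n,\xi_n)$ have conditional mean $\lambda Ff(z_n)+O(\lambda^2\omega_n)$ and conditional second moment $O(\lambda^2\omega_n)$. Number the rounds from 0 for convenience. Up to the exit time $N$ from any fixed compact subset of $\{\Delta>0\}$, we obtain
$$f(z_n)-f(z_0)=\lambda\sum_{l<n}Ff(z_l)+\mathcal M_n+O(\lambda)+O(\lambda\Theta_n),\qquad \Theta_n=\lambda\sum_{l<n}\omega_l. \tag{21}$$
Here $\mathcal M$ is a martingale with $\mathbb E\,\mathcal M_{n\wedge N}^2=O(\lambda\,\mathbb E\,\Theta_{n\wedge N})$.

For $n\le t_0/\lambda$ we have $\Theta_n\le3t_0$. Apply (21) to the four coordinates, on a compact neighborhood of the given solution. Doob's and Gronwall's inequalities prove the assertion. □

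**Proof of Proposition 4.2.** Constants in this proof may depend on the game and on $z^*$. Since $V>0$ at $z^*$, the field $Z_0$ does not vanish there. Choose local coordinates $f_1,f_2,f_3$ in $(q,r,s)$-space, vanishing at $z^*$, with
$$Z_0f_1=Z_0f_2=0,\qquad Z_0f_3=1.$$
Let $\mathcal N=\{|f_1|,|f_2|,|f_3|,\bar p<\varepsilon_0\}$, and let $N$ be the exit time from $\mathcal N$. On $\mathcal N$,
$$Ff_1=O(\bar p),\qquad Ff_2=O(\bar p),\qquad Ff_3\ge c\bar r-C\bar p,\qquad F\bar p\le-c\bar p. \tag{22}$$

Fix $n$. Let $\Theta$, $\Theta^p$ and $\Theta^r$ be $\lambda$ times the sums of $\omega_l$, $\bar p_l$ and $\bar r_l$ over $l<n\wedge N$. Inside $\mathcal N$, the next pair of actions is $(1,1)$ with probability at least $c$, whatever the last pair was. Therefore
$$\Pr\big(\xi_{l+1}\ne(1,1)\mid z_l,\xi_l\big)\le(1-c)\mathbf 1_{\{\xi_l\ne(1,1)\}}+C(\bar p_l+\bar r_l).$$
Summation gives
$$\mathbb E\Theta\le C(\lambda+\mathbb E\Theta^p+\mathbb E\Theta^r).$$
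Taking expectations in (21) for $f=\bar p$ and $f=f_3$, and using (22), gives
$$\mathbb E\Theta^p\le C(\bar p_0+\lambda+\lambda\mathbb E\Theta),\qquad \mathbb E\Theta^r\le C(1+\mathbb E\Theta^p+\lambda\mathbb E\Theta).$$
For small $\lambda$, these three inequalities imply
$$\mathbb E\Theta\le C,\qquad \mathbb E\Theta^p\le C(\bar p_0+\lambda).$$
The bounds are uniform in $n$, so they also hold for the full sums up to $N$.

By Doob's inequality, the martingale and remainder terms in (21) now tend to zero in probability, uniformly up to time $N$. By (22), the same is true of $|f_1|$, $|f_2|$, $\bar p$ and the negative part of $f_3$. With probability tending to one, an exit can therefore occur only through $f_3=\varepsilon_0$, at distance $o(1)$ from $z^+$. This is alternative (ii).

On the event $N=\infty$, the sum $\sum_l\omega_l$ is almost surely finite. So $p,r\to1$, and $\xi_l=(1,1)$ for all large $l$. From then on, $q$ and $s$ are no longer updated. This is alternative (i). □
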